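# The Full Power of Neural Representations: Nearly Linear Sample Complexity with Frozen Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Freezing a representation is usually thought to limit what a tractable model on top of it can learn. For low-rank degree-$p$ polynomials in $d$ dimensions, a kernel method needs $\Omega(d^p)$ samples. Chen et al. (2020) reached $\widetilde O(d^{\lceil p/2\rceil})$ by feeding a one-hidden-layer representation to the quadratic Taylor model of a wide network, and asked whether deeper representations help further. We show that they can remove $p$ from the exponent. For every $\delta>0$ we design a data-independent two-hidden-layer representation of polynomial size on which every second-order stationary point of the same model learns from $d^{1+\delta}$ samples. This follows from a general emulation theorem: over a suitable frozen representation, one round of regularized training executes an adaptive learning algorithm of our choice. With unrestricted size, the model even learns parities from polynomially many samples. No representation achieves either result if the model is linearized or its activation pattern is removed.

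## 1 Introduction

The sample efficiency of deep networks is commonly credited to features that adapt to the labels. Most lower bounds for fixed features support this view only for a *linear* head. Much less is known when the head is nonlinear but still provably trainable.

Chen, Bai, Lee, Zhao, Wang, Xiong and Socher [1] proposed a model for this question. A fixed representation $h:\mathbb R^d\to\mathbb R^D$ is fed to the quadratic Taylor model of a two-layer network:

$$f_W(x)=\frac1{2\sqrt m}\sum_{r=1}^m a_r\,\mathbb 1\{w_{0,r}^\top h(x)\ge0\}\,(w_r^\top h(x))^2. \tag{Quad-$h$}$$

Only $W$ is trained. We call the random indicators *switches*. For low-rank degree-$p$ polynomials, the raw input gives sample complexity $\widetilde O(d^{p-1})$ [2], and a whitened random one-hidden-layer representation gives $\widetilde O(d^{\lceil p/2\rceil})$ [1]. The authors of [1] left open what deeper or fine-tuned representations can add.

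The exponent $p/2$ looks like a barrier. A quadratic head can only double the degree of its features, and $d^{p/2}$ is also the correlational statistical query lower bound [3]. We show that the correct exponent for this model is $1$. Our contributions are as follows.

- **Emulation.** For any learning circuit there is a frozen representation on which every second-order stationary point of Quad-$h$ predicts as the circuit does. The cost is a set of extra examples roughly proportional to the number of gates. For circuits of constant depth, the model has polynomial size (Section 3).

- **Low-rank polynomials.** Quad-$h$ learns every degree-$p$ polynomial of a bounded number of directions from $d^{1+\delta}$ samples in polynomial time, with no nondegeneracy assumption (Section 4.1). To our knowledge, no bound below $d^{p/2}$ was known for this model with any representation. Since $\Omega(d)$ samples are necessary, fine-tuning cannot improve the exponent.

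- **General learners.** With unrestricted size, Quad-$h$ emulates from polynomially many samples any polynomial-time learner that outputs a branching program (Section 4.2).

- **Both ingredients are needed.** For every representation, a linearized head needs $\Omega(d^p)$ samples and a quadratic head without switches needs $\Omega(d^{p/2})$. Both need $2^{\Omega(d)}$ samples for parities (Section 5).

Our representations are designed for the task class, without knowledge of the target or the data. They are not Gaussian-initialized networks.

**Additional paper organization.** Section 2 fixes the setting. Sections 6 and 7 discuss related work and limitations. All proofs are in the appendices.

**Notations.** We write $\tilde x=(1,x)$, with coordinates $0,\dots,d$, and $\|W\|_{2,4}^4=\sum_r\|w_r\|_2^4$. The norm $\|\cdot\|_{L_2}$ is taken under the input distribution.

## 2 Preliminaries

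**Problem setup.** We receive $n$ i.i.d. examples $(x_i,y_i)$ with $x_i\in\mathbb S^{d-1}$. As in [1], the weights $w_{0,r}\sim\mathsf N(0,I_D)$ and $a_r\sim\mathrm{Unif}\{\pm1\}$ are independent and frozen. We use the regularizer of [1] with the squared loss:

$$\widehat{\mathcal R}_\lambda(W)=\frac1n\sum_{i=1}^n(f_W(x_i)-y_i)^2+\lambda\|W\|_{2,4}^4 .$$

By a second-order stationary point (SOSP) we mean any $W$ with $\|\nabla\widehat{\mathcal R}_\lambda\|\le m^{-4}$ and $\nabla^2\widehat{\mathcal R}_\lambda\succeq-m^{-4}I$. This includes the exact ones.

The objective is a coercive quartic. If $m$, $D$, $1/\lambda$, the labels and $\|h\|$ are polynomially bounded, cubic-regularized Newton [4] started at zero finds an SOSP in polynomially many steps.

**Cell representations.** Cut the input space into $Q$ *cells* by thresholding one linear function of $x$, and give each cell a *type*. If the cell of $x$ has type $t$, set

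$$h(x)=\big(H_t\tilde x,\ \gamma_t\,e_{\mathrm{cell}(x)}\big), \tag{1}$$

where $H_t$ is a matrix and $\gamma_t$ is a scalar.

This is a two-hidden-layer network followed by a fixed linear map. The first layer computes the thresholds and the values $\mathrm{relu}(x_j+1)$. For each cell $c$, the second computes $\mathrm{relu}(\tilde x_j-1+2\cdot\mathbb 1_c)=\mathbb 1_c\,(\tilde x_j+1)$.

## 3 Quadratic models emulate learning circuits

**Learning circuits.** Each input of a gate is a fixed affine combination of earlier outputs. There are two kinds of gates.

- A *scalar gate* computes $st$, $s/t$ or $\mathrm{sign}(t)$.
- A *data gate* has a constant $B>0$ and its own batch $I$ of examples. It maps $u,\zeta\in\mathbb R^{d+1}$ to

$$\sum_{i\in I}\Big(\frac{\sqrt{B-y_i}}{u^\top\tilde x_i}-1\Big)(\zeta^\top\tilde x_i)\,\tilde x_i. \tag{2}$$

We will see that (2) can read a single example, and can also multiply a vector by a label-weighted moment matrix.

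The output is an algebraic branching program. This is a fixed layered multigraph with a source, a sink and $\ell$ layers of edges. Each edge $e$ has a fixed index $j(e)$ and a weight $\mu_e$ that is affine in the gate outputs. The hypothesis is

$$P(x)=\sum_{\text{source–sink paths}}\ \prod_{e\in\text{path}}\mu_e\,\tilde x_{j(e)}.$$

The *size* $T$ counts each scalar gate and edge once, and each data gate $d+1$ times. The *depth* $K$ is the gate depth plus $\ell$.

A run is *$N$-regular* if the following are all at least $1/N$: every denominator $t$, the absolute value of every input to a sign gate, and every $u^\top\tilde x_i$ and $B-y_i$ in (2).

**Theorem 1 (Emulation).** *Consider a circuit of size $T$ and depth $K$. Let $N\ge2$ bound $n$, $d$, $T$ and the magnitudes of its constants. There are*

- *$O(T)$ control types, two of which are called supply types,*
- *one type for each data gate, and one passive type,*
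- *parameters $H_t,\gamma_t,1/\lambda$ with dimensions and magnitudes at most $N^{C}$, where $C=C(K)$,*

*all depending only on the circuit and $N$, with the following property. Fix any $Q$ cells, any assignment of types to them, and any sample such that:*

1. *the inputs lie in distinct cells, every control type occurs, and $|y_i|\le N$;*
2. *the mean labels $\bar y_+,\bar y_-$ of the supply types are at least $1/N$;*
3. *with $\rho=(\bar y_++\bar y_-)/2$, the circuit is $N$-regular when each data gate receives the examples of its type with labels $y_i/\rho$.*

*Let $P$ be the output of that run, and let $m\ge(NQ)^{C}$. With probability at least $1-1/N$ over $(a,W_0)$, every SOSP satisfies:*

- *(a) $|f_W(x)-\rho P(x)|\le1/N$ on passive cells with no training input;*
- *(b) $|f_W(x)-\rho(B-(u^\top\tilde x)^2)|\le1$ on cells of a data gate's type with no training input, where $B,u$ belong to that gate;*
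- *(c) $|f_W|\le1+\max_i|y_i|$ on control cells and at training inputs, and $|f_W|\le N^C$ everywhere.*

The constant in $O(T)$ is absolute, so the number of control types does not depend on $K$. In our applications almost all cells are passive. The factor $\rho$ reflects the homogeneity of the objective: rescaling the labels rescales the minimizing predictor.

**Overview of techniques.** The proof in Appendix A identifies the trained weights directly. It does not use uniform convergence over $W$, and the model interpolates almost all of its labels.

1. **Examples act as instructions.** For large $m$ and small $\lambda$, every SOSP is nearly a minimum-norm interpolant. The supply examples load the neurons with $a_r=+1$ so heavily that these act as a frozen bias. The remaining examples contribute terms $(\|\alpha\|-R)^2$ to the regularizer. Here $\alpha$ is a linear form in the weights, and the norm is taken across neurons.

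2. **Scales impose an order.** When these terms have steeply decreasing weights, minimizing their sum amounts to executing them level by level. Each level performs normalizations $\alpha\mapsto\alpha/\|\alpha\|$, and normalization generates all of our gates.

3. **Switches store the hypothesis.** The switches give each neuron its own random signs. Each neuron evaluates the branching program on these signs. Averaging against the switch at a test point $x$ replaces the signs by the coordinates of $x$. In this way $O(d)$ instructions write down a tensor with $d^p$ entries.

## 4 Learning with designed representations

> **Algorithm 1.**
> **Step 1.** Before seeing data, give each cell an independent random type, and form $h$ by (1) and Theorem 1.
> **Step 2.** Draw $(a,W_0)$ and find any SOSP of $\widehat{\mathcal R}_\lambda$.

### 4.1 Learning low-rank polynomials

Let $x\sim\mathrm{Unif}(\mathbb S^{d-1})$ and $z=\sqrt d\,x$. We consider

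$$y=f_\star(x)+\text{noise},\qquad f_\star(x)=F(U^\top z),\qquad \|f_\star\|_{L_2}\le B_0,\qquad \mathbb E f_\star\ge1. \tag{3}$$

Here $U\in\mathbb R^{d\times k}$ has orthonormal columns, and $F$ is any polynomial of degree at most $p$. The noise is independent, centered and $1$-sub-Gaussian, and may be zero.

The condition $\mathbb Ef_\star\ge1$ is a normalization, achieved by adding a constant to the labels. For example, the targets $\sum_{s\le r_\star}\alpha_s(\beta_s^\top x)^{p_s}$ of [1] satisfy (3) with $k=r_\star$ after adding $r_\star+1$.

**Theorem 2 (Nearly linear sample complexity).** *Fix $p,k,B_0$ and $\delta,\epsilon\in(0,1)$. There is a constant $C$ such that the following holds for all large $d$ and*

$$n=\lceil d^{1+\delta}\rceil .$$

*There are $\lambda\ge d^{-C}$ and a random two-hidden-layer representation $h$, independent of the target and the data, with size and weights at most $d^C$. For every target (3) and every $m\ge d^C$, with probability at least $1-\epsilon$, every SOSP satisfies*

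$$\|f_W-f_\star\|_{L_2}^2\le\epsilon .$$

**Optimal dimension dependence.** Every learner needs $\Omega(d)$ samples even for noiseless linear targets, since the data do not determine the component orthogonal to the training inputs. So the infimum of achievable exponents is the same for a frozen representation as for an unrestricted learner. The bound of [3] does not apply, because an SOSP depends nonlinearly on individual labels.

### 4.2 Emulating general learners

Let $x\in\{\pm1\}^d/\sqrt d$ and $y\in\{0,1\}$. A *Boolean learner* is a circuit of majority and NOT gates that reads $n_0$ examples. It selects edges of a fixed layered graph, each labeled by a literal or by $1$. Its hypothesis $P(x)\in\{0,1\}$ is the number of selected source–sink paths whose literals are all true.

Let $T$ count the gates and edges. Every polynomial-time learner that outputs branching programs, such as decision trees, formulas or parities, has this form with $T=\mathrm{poly}(d)$. Any random bits it uses can be drawn with $h$.

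**Theorem 3 (Universality).** *For every Boolean learner and $\epsilon\in(0,1)$, there are a random representation $h$, a number $\lambda>0$, and*

$$n=(T+n_0d)\cdot\mathrm{poly}\big(1/\epsilon,\log(Tn_0d)\big)$$

*with the following property. Suppose $\mathbb P(y=1)\ge\epsilon$ and no input has probability above $\epsilon/(10n^2)$. For all large $m$, training can be coupled with a run of the learner on $n_0$ i.i.d. examples so that, with probability at least $1-\epsilon$, every SOSP satisfies $\|f_W-P\|_{L_2}^2\le\epsilon$.*

*If $x$ is uniform and the circuit and graph have constant depth, polynomial size and weights suffice.*

Applying this to Gaussian elimination shows that Quad-$h$ learns nonconstant parities under the uniform distribution from $\mathrm{poly}(d)$ samples. For parities, only the sample size is polynomial.

## 5 Linearized and unswitched models: a lower bound

A standard dimension argument [5, 6] shows that these results need both the square and the switches. Consider two alternatives:

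- the linearized model $m^{-1/2}\sum_ra_r\phi'(w_{0,r}^\top h)\,w_r^\top h$ with penalty $\lambda\|W\|_F^2$, for which we set $M=n$;
- Quad-$h$ with every switch replaced by $1$, for which we set $M=n(n+1)/2$.

**Proposition 4.** *Let $h$ be any representation chosen independently of the target, and let $\hat f$ be an exact stationary point of either model with $\lambda>0$. Let $f_\beta$ be the unit-norm degree-$p$ zonal harmonic with uniformly random axis $\beta$. For uniform inputs and $f_\star=1+f_\beta$,*

$$\mathbb E\|\hat f-f_\star\|_{L_2}^2\ge1-\frac{M+1}{N_p},$$

*where $N_p=\Theta(d^p)$ is the dimension of the degree-$p$ harmonics. For a random nonconstant $\{0,1\}$-valued parity on the uniform cube, the bound is $\frac14\big(1-\frac{M+1}{2^d-1}\big)$.*

## 6 Related work

**Taylor models and neural representations.** The quadratic model was introduced by Bai and Lee [2], and was combined with the tangent kernel in [7]. Later work on hierarchical targets trains layers above a random representation [8, 9]. Our landscape lemma sharpens that of [1, 2] through the convex lifting familiar from Burer–Monteiro factorizations [10].

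**Learning low-rank polynomials.** Chen and Meka [11] obtained $\widetilde O(d)$ samples with a specialized algorithm. Nearly linear rates are also known for networks that train their first layer [12, 13]; see [14] for a general theory. Our contribution is to reach this exponent with frozen features, at every SOSP. The circuit in Appendix B follows the strategy of [11]: it grows a subspace from label-weighted second moments and uses compactness for uniformity.

**Universality of gradient methods.** Abbe and Sandon [15] and Abbe et al. [16] showed that gradient descent on specially built networks simulates arbitrary learners. We take the idea of emulation, and of extracting individual examples, from them. Their computation is carried by the gradient steps, and they design both the trainable network and its initialization. Here the trainable model is prescribed, its initialization is Gaussian, and the optimizer is arbitrary.

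## 7 Conclusion

A frozen representation with a quadratic Taylor head attains the optimal sample exponent for low-rank polynomials, and can emulate general learning algorithms. The results have three main limitations.

- The polynomial in Theorem 2 has a very large, nonexplicit degree.
- We assume independent noise, whereas the guarantee of [1] is agnostic.
- We do not determine whether one hidden layer could suffice, or whether deep Gaussian-initialized representations can beat $d^{p/2}$.

## A Proofs for Section 3

Call a quantity *moderate* if it is at most $N^{C(K)}$. All values in a regular run are moderate. Throughout this appendix, labels and predictions are divided by $\rho$. Thus $|y_i|\le N^2$, $\bar y_\pm\ge N^{-2}$ and $\bar y_++\bar y_-=2$.

### A.1 From circuits to programs

Let $\omega\sim\mathsf N(0,I_G)$ and $s_j=\mathrm{sign}(\omega_j)$. A *register* is a function of these signs, and $\|\cdot\|$ is its $L_2$ norm. A *program* starts from $\xi^{(0)}=1$ and computes vectors of registers

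$$\xi^{(t)}=\sum_{i\in\mathcal I_t}\Big(\frac{R_i}{\|\alpha_i\|}-1\Big)\alpha_i\,b_i,\qquad \alpha_i=\mathbb 1_{E_i}\,c_i^\top\xi^{(<t)},\qquad t=1,\dots,K'. \tag{4}$$

Each *instruction* $i$ consists of vectors $b_i,c_i$, a radius $R_i\ge0$, and an event $E_i$. The event is either the whole space or some $\{s_j=\pm1\}$. If $R_i=0$, the fraction is read as $0$.

*Control instructions* are fixed in advance. A *template* produces one instruction for each example of a batch, with $b_i,c_i$ affine in $x_i$ and $R_i=\sqrt{B-y_i}$.

**Lemma 5.** *There is a program with $K'=O(K)$, $O(T)$ signs, registers and control instructions, one template per data gate, and moderate coefficients. There are also a linear combination $\theta$ of its registers and an affine map $g$ with $1\le\|g(x)\|\le2$. On every regular run:*

1. *all registers are pointwise moderate, and $\|\alpha_i\|\ge1/(2N)$ whenever $R_i>0$;*
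2. *$|\mathbb E[\mathbb 1\{\omega^\top g(x)\ge0\}\theta]-P(x)|\le N^{-3}$ for all $x$;*
3. *each template, evaluated at any $x$, satisfies $|\|\alpha(x)\|^2-(u^\top\tilde x)^2|\le N^{-3}$.*

*Proof.* Represent numbers by constant registers. Linear combinations are free. An instruction of radius $0$ gives $\mathbb 1_E\alpha$, so two of them give $s_j\alpha$. An instruction of radius $1$, after adding $\alpha$, gives $\alpha/\|\alpha\|$. On constants this is the sign gate.

Reserve one sign $\sigma$. Below, $\tau$ is small, errors are in supremum norm, and $O(\cdot)$ hides moderate factors.

- *Quotients.* Let $\zeta$ be a register not involving $\sigma$, and let $t\ge1/N$ be constant. Normalizing $t+\tau\sigma\zeta$ gives $1+\tau\sigma\zeta/t+O(\tau^2)$. Subtracting $1$ and multiplying by $\sigma/\tau$ gives $\zeta/t+O(\tau)$.
- *Products.* For any constant $t$, we have $t\zeta=\tau^{-1}(\zeta/(1-\tau t)-\zeta)+O(\tau)$. Compute the quotient with parameter $\tau^2$.
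- *Means.* For any register $\zeta$, normalizing $1+\tau\zeta$ gives $1+\tau(\zeta-\mathbb E\zeta)+O(\tau^2)$. This yields $\mathbb E\zeta+O(\tau)$.
- *Data gates.* Use the template $\alpha_i=u^\top\tilde x_i+\tau\sigma\zeta^\top\tilde x_i$ with $b_i=\tilde x_i$. Then $\|\alpha_i\|=u^\top\tilde x_i+O(\tau^2)$. For the output $\xi$, the vector $\tau^{-1}\mathbb E[\sigma\xi]$ equals (2) up to $O(\tau^2)$.

Near regular inputs, each construction is Lipschitz with a constant that is moderate times $\tau^{-O(1)}$. Choose the values of $\tau$ from the last level backward. This achieves any inverse-moderate accuracy with moderate coefficients.

For the output, pad the graph so that $\ell$ is odd, and give each edge its own sign $s_e$. With $O(1)$ instructions per edge, compute

$$\theta_0=\sum_{\rm paths}\ \prod_{e\in\text{path}}\mu_es_e.$$

Let $g(x)$ have entry $\tau\tilde x_{j(e)}$ in coordinate $e$, entry $1$ in one unused coordinate, and zeros elsewhere. Integrating out the unused coordinate gives

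$$\mathbb E[\mathbb 1\{\omega^\top g(x)\ge0\}\theta_0]=\mathbb E\Big[\Phi\Big(\tau\sum_e\omega_e\tilde x_{j(e)}\Big)\theta_0\Big],$$

where $\Phi$ is the Gaussian distribution function.

Expand $\Phi$ to order $\ell$. A monomial in $\omega$ is orthogonal to the sign product of a path unless it contains all $\ell$ edges of that path. Since $\mathbb E[\omega_es_e]=\sqrt{2/\pi}$, the expectation is

$$\Phi^{(\ell)}(0)(2/\pi)^{\ell/2}\tau^\ell P(x)+O(\tau^{\ell+1}).$$

For odd $\ell$ we have $\Phi^{(\ell)}(0)\ne0$. Take $\theta$ to be the corresponding multiple of $\theta_0$. This last $\tau$ is chosen before all the others. ∎

It is convenient to make every event a half-space. Add a sign $s_0$ and a first level that computes $\mathbb 1\{s_0=1\}$, and use this register in place of the constant $1$. Replace the whole-space event by $\{s_0=1\}$, and double the measure. Lemma 5 still holds, and now every half-space through the origin has mass $1$. Write $\xi_*$, $\alpha_{i*}$ and $\theta_*$ for the values in this program.

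### A.2 The representation

Choose parameters

$$N\ll\Lambda\ll1/\eta\ll1/\kappa_0\ll L\ll\Pi\ll\Gamma\ll1/\lambda\ll m/D .$$

Each is a sufficiently large power of the previous one, with an exponent depending only on $K$. The last may be any larger number. Put $\Lambda_{K'}=\Lambda$ and $\Lambda_{t-1}=\Lambda_t^7$. We write $A$ for moderate bounds that are fixed before $\Lambda$.

The space $\mathbb R^D$ has:

- a supply coordinate $e_\Pi$;
- switch coordinates $e_0,\dots,e_G$;
- one coordinate for each register, including $\xi^{(0)}$;
- one *slack* coordinate for each control instruction, for each of two *root* types, and for each cell.

For $v\in\mathbb R^D$, write its $\xi^{(0)}$ coordinate as $\xi^{(0)}$ and its level-$t$ block as $\sqrt{\eta\Lambda_t}\,\xi^{(t)}$. The switch coordinates of $w_{0,r}$ play the role of $\omega$.

The supply types have $h=\pm e_\Pi/\sqrt\Pi$. For each switch coordinate there are two *clamp* types, with $h=\pm\Gamma e_j$. All other types, called *main* types, have

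$$h=\kappa^{-1/2}\big(\sqrt{\beta/\Pi}\,e_\Pi+Lg+q+e\big),$$

with the following parameters.

| Type | $g$ | $q^\top v$ | $\kappa$ | $\beta$ |
|---|---|---|---|---|
| Control instruction, level $t$, event $\{s_j=\pm1\}$ | $\pm e_j$ | $\sqrt{\eta\Lambda_t^3}\,(c^\top\xi^{(<t)}+\Lambda_t^{-2}b^\top\xi^{(t)})$ | $\kappa_0$ | $\eta\Lambda_t^3R^2+\sqrt{\kappa_0}$ |
| Template, level $t$ | $e_0$ | the same, with $b,c$ evaluated at $x$ | $\eta\Lambda_t^3$ | $\eta\Lambda_t^3B$ |
| Root | $\pm e_0$ | $\eta^{-2}\xi^{(0)}$ | $\kappa_0$ | $\eta^{-4}+\sqrt{\kappa_0}$ |
| Passive | $g(x)$ | $\eta(\xi^{(0)}-\eta^{1/4}\theta)$ | $2\eta^{9/4}$ | $\eta^2$ |

The vector $e$ is the slack coordinate of the type in rows 1 and 3, and of the cell in rows 2 and 4. This has the form (1). The control types are the supply, clamp, root and control-instruction types, so there are $O(T)$ of them.

**Rescaling.** Put

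$$v_r=\frac{m^{1/4}w_r}{\sqrt{8\rho}},\qquad \chi_h(r)=\mathbb 1\{w_{0,r}^\top h\ge0\},\qquad \langle Y\rangle_\pm=\frac4m\sum_{r:\,a_r=\pm1}Y(r).$$

The normalized prediction is $f=\langle\chi_h(v^\top h)^2\rangle_+-\langle\chi_h(v^\top h)^2\rangle_-$. The objective, divided by $\rho^2$, is

$$\mathcal L=\frac1n\sum_i(f(x_i)-y_i)^2+\lambda'\,\mathrm{Cost},\qquad \mathrm{Cost}=\langle|v|^4\rangle_++\langle|v|^4\rangle_-,\qquad\lambda'=16\lambda.$$

From now on $|v|$ is the Euclidean norm, and $\|Y\|^2=\langle|Y|^2\rangle_-$. Since $m$ is large, both SOSP tolerances remain at most $m^{-4}$ in these variables.

**The initialization.** We use the standard VC bound: if $|Y|\le1$ and $S$ ranges over a class of VC dimension $V$, the expected supremum of the empirical deviation of $\mathbb 1_SY$ is $O(\sqrt{V/m})$.

Let $S$ range over the whole space, half-spaces, and symmetric differences of two half-spaces. Let $Y$ be $1$, the sign of $w_0^\top e_\Pi$, or a product of two entries of $\xi_*$. By Markov's inequality and a union bound, with probability at least $1-1/N$,

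$$|\langle\mathbb 1_SY\rangle_\pm-2\mathbb E[\mathbb 1_SY]|\le\lambda\quad\text{for all these }S,Y. \tag{5}$$

We work on this event. For a main type, the angle between $h$ and $g$ is at most $(\sqrt\beta+|q|+1)/L$. Hence

$$\langle|\chi_h-\chi_g|\rangle_\pm\le L^{-1/2}. \tag{6}$$

### A.3 Stationary points are minimum-cost interpolants

Replace $v_rv_r^\top$ by any matrix $M_r\succeq0$, and $|v_r|^2$ by $\mathrm{tr}M_r$. This extends $f$ linearly and $\mathcal L$ convexly.

Let $\bar y_i$ be the mean label among examples with the same representation as $x_i$. Call $M$ an *interpolant* if $f_M(x_i)=\bar y_i$ for all $i$.

**Lemma 6.** *Let $M$ be an interpolant with $\max_r\mathrm{tr}M_r\le3\Pi$. Every SOSP $v$ satisfies*

$$\mathrm{Cost}(v)\le\mathrm{Cost}(M)+\lambda,\qquad |f(x_i)-\bar y_i|\le\lambda^{1/3}.$$

*Moreover, $|e^\top v_r|\le\lambda$ if $e$ is the coordinate of a cell with no training input.*

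*Proof.* Let $h_i=h(x_i)$ and $H=\sup_x|h(x)|$. The derivative of $\mathcal L$ in $M_r$ at $v$ is $\frac4mS_r$, where

$$S_r=\frac2n\sum_i(f(x_i)-y_i)\,a_r\chi_{h_i}(r)\,h_ih_i^\top+2\lambda'|v_r|^2I .$$

Thus $\nabla_{v_r}\mathcal L=\frac8mS_rv_r$, and so $|S_rv_r|\le m^{-3}$. Also,

$$\sum_rv_r^\top\nabla_{v_r}\mathcal L=\frac4n\sum_i(f(x_i)-y_i)f(x_i)+4\lambda'\mathrm{Cost}(v)\ge-N^4+4\lambda'\mathrm{Cost}(v).$$

The left side is at most $m^{-3}\mathrm{Cost}(v)^{1/4}$. Therefore $\mathrm{Cost}(v)\le N^4/\lambda'$.

The second derivative along a unit vector $b$ in block $r$ is at most

$$\frac8m\,b^\top S_rb+\frac{128H^4|v_r|^2}{m^2}+\frac{32\lambda'}m(b^\top v_r)^2 .$$

If $b$ is an eigenvector of $S_r$ with eigenvalue below $-1/m$, then $|b^\top v_r|\le m^{-2}$. The Hessian condition therefore gives

$$S_r\succeq-\frac{16H^4|v_r|^2+1}{m}\,I .$$

By convexity,

$$\mathcal L(M)\ge\mathcal L(v)+\frac4m\sum_r\big(\mathrm{tr}(S_rM_r)-v_r^\top S_rv_r\big)\ge\mathcal L(v)-\lambda^2,$$

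because the error is $1/m$ times a quantity fixed before $m$.

The loss equals $\frac1n\sum_i(f(x_i)-\bar y_i)^2$ plus a constant, and $\mathrm{Cost}(M)=O(\Pi^2)$. This proves the first two claims. For an empty cell, $e^\top S_rv_r=2\lambda'|v_r|^2e^\top v_r$, so $|e^\top v_r|^3\le m^{-3}/(2\lambda')\le\lambda^3$. ∎

### A.4 A cheap interpolant

For functions $\xi$ on the negative neurons, define

$$J(\xi)=\sum_{t\ge1}\Big[\Lambda_t\|\xi^{(t)}\|^2+\Lambda_t^3\sum_{i\in\mathcal I_t}\Big(\big\|\mathbb 1_{E_i}(c_i^\top\xi^{(<t)}+\Lambda_t^{-2}b_i^\top\xi^{(t)})\big\|-R_i\Big)^2\Big].$$

The value $J_*=J(\xi_*)$ has a bound that is fixed before $\eta$.

For a positive neuron with $\pm w_{0,r}^\top e_\Pi>0$, put $\pi_r=\Pi\bar y_\pm/\langle\chi_{\pm e_\Pi}\rangle_+$. By (5), (6) and $\bar y_++\bar y_-=2$, every main type satisfies

$$\langle\chi_h\pi\rangle_+=\Pi\,(1+O(L^{-1/2})). \tag{7}$$

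Give each training vector of a main type a nominal radius $\bar R$:

- $\bar R=\sqrt{\eta\Lambda_t^3}\,R_i$ for an instruction;
- $\bar R=\eta^{-2}$ for a root type;
- $\bar R=\eta\sqrt{1-2\eta^{1/4}y_i}$ for a passive example.

The table shows that in every case

$$\beta-\kappa\bar y_i\ge\sqrt{\kappa_0}/2,\qquad|\beta-\kappa\bar y_i-\bar R^2|\le2\sqrt{\kappa_0}. \tag{8}$$

**Lemma 7.** *There is an interpolant with $\mathrm{tr}M_r\le3\Pi$ and*

$$\mathrm{Cost}(M)\le\langle\pi^2\rangle_++\langle1\rangle_-+2\eta(J_*+1).$$

*Proof.* Give each positive neuron the matrix $\pi_re_\Pi e_\Pi^\top$. Give each negative neuron $v_*v_*^\top$, where $v_*$ has registers $\xi_*$, zero supply and switch coordinates, and slack coordinates chosen below. This fits the supply types.

For the clamp type $\pm\Gamma e_j$, take the neurons whose switch is on and whose sign $a_r$ matches its mean label. Adding a suitable multiple $O(N^2/\Gamma^2)$ of $e_je_j^\top$ to these neurons fits that type exactly.

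By (7), a main training vector is now fitted exactly when

$$\|\chi_h(q^\top v_*+e^\top v_*)\|^2=\widetilde R^2,$$

where $\widetilde R^2$ is within $\kappa_0^2$ of $\beta-\kappa\bar y_i$ and does not depend on any slack coordinate. By (8), $\widetilde R^2>0$ and $|\widetilde R-\bar R|\le2\kappa_0^{1/4}$.

Distinct main training vectors have distinct slack coordinates, so we can fit them separately. Set

$$e^\top v_*=\begin{cases}\big(\widetilde R/\|\chi_hq^\top v_*\|-1\big)\,\chi_h\,q^\top v_*,&\bar R>0,\\[2pt] \chi_h\big(\widetilde R/\|\chi_h\|-q^\top v_*\big),&\bar R=0,\end{cases}$$

and leave unused slack coordinates at zero. By (6), in both cases

$$\|e^\top v_*\|=\big|\|\chi_gq^\top v_*\|-\bar R\big|+O(\kappa_0^{1/4}).$$

For an instruction, Lemma 5(1) and (5) bound the slack pointwise by $\sqrt\eta$ times a quantity fixed before $\eta$. For root types and passive examples, the slack is pointwise $O(\eta)$.

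On negative neurons we therefore have $\mathrm{tr}M_r=1+\eta Z_r$, where $Z$ has a bound fixed before $\eta$ and $\langle Z\rangle_-\le J_*+\frac12$. On positive neurons, the clamps change the cost by $O(A\Pi/\Gamma^2)$. Squaring the traces and summing proves the lemma. ∎

### A.5 Stationary points execute the program

Let $v$ be an SOSP, with registers $\xi$. Replacing $v_r$ by $-v_r$ where necessary, assume $\xi^{(0)}\ge0$.

**The positive neurons act as a bias.** Write $v=(v_\Pi,v')$. By Lemma 6 at the supply types,

$$\langle\chi_{\pm e_\Pi}v_\Pi^2\rangle_+\ge\Pi(\bar y_\pm-\lambda^{1/3}).$$

Hence $\langle\pi(v_\Pi^2-\pi)\rangle_+\ge-\eta$. Combine this with Lemmas 6 and 7 and the identity

$$|v|^4=\pi^2+(|v|^2-\pi)^2+2\pi(v_\Pi^2-\pi)+2\pi|v'|^2$$

to obtain

$$\langle(|v|^2-\pi)^2\rangle_++2\langle\pi|v'|^2\rangle_++\langle|v|^4\rangle_-\le\langle1\rangle_-+2\eta(J_*+3)\le3. \tag{9}$$

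It follows that $\langle|v'|^2\rangle_+=O(N^2/\Pi)$ and $\langle|v_\Pi^2-\pi|\rangle_+=O(1)$.

Adding the predictions at the two clamps of coordinate $j$ gives $\Gamma^2(\langle v_j^2\rangle_+-\langle v_j^2\rangle_-)=O(N^2)$. So $\langle v_j^2\rangle_-=O(N^2/\Pi)$ for every switch coordinate.

Now take any $x$ of a main type. Up to an $L_2$ error of $O(AL/\sqrt\Pi)$, the function $\sqrt\kappa\,h^\top v$ equals $\sqrt{\beta/\Pi}\,v_\Pi$ on positive neurons and $(q+e)^\top v$ on negative neurons.

For the positive neurons, use (7). For the negative neurons, replace $\chi_h$ by $\chi_g$. By (6), (9) and Cauchy–Schwarz, this costs $O((|q|+1)^2L^{-1/4})$. We conclude that

$$\Big|\kappa f(x)-\beta+\|\chi_g(q^\top v+e^\top v)\|^2\Big|\le\kappa_0^2. \tag{10}$$

**The registers nearly minimize $J$.** At a main training vector, (8), (10), Lemma 6 and the triangle inequality give

$$\|e^\top v\|\ge\big|\|\chi_gq^\top v\|-\bar R\big|-2\kappa_0^{1/4}. \tag{11}$$

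The left side is $O(1)$ by (9). Applying (11) to the two root types gives $\|\xi^{(0)}\|^2=\langle1\rangle_-+O(\eta^2)$. Applying it to all instructions and summing squared coordinates gives

$$\langle|v|^2\rangle_-\ge\langle1\rangle_-+\eta(J(\xi)-1).$$

Since $|v|^4\ge2|v|^2-1$, inequality (9) now yields

$$J(\xi)\le J_*+4,\qquad \|\xi^{(0)}-1\|^2\le\|(\xi^{(0)})^2-1\|^2\le2\eta(J_*+4). \tag{12}$$

**Near-minimizers of $J$ are close to $\xi_*$.** Put $\varepsilon_t=\|\xi^{(t)}-\xi_*^{(t)}\|$ and $\varepsilon_{<t}^2=\sum_{0\le s<t}\varepsilon_s^2$. In any Hilbert space, for $\alpha\neq0$,

$$0\le\|\alpha+\Delta\|-\|\alpha\|-\frac{(\alpha,\Delta)}{\|\alpha\|}\le\frac{\|\Delta\|^2}{2\|\alpha\|}.$$

Consequently

$$\Big|(\|\alpha+\Delta\|-R)^2-(\|\alpha\|-R)^2-2\Big(1-\frac R{\|\alpha\|}\Big)(\alpha,\Delta)\Big|\le\Big(1+\frac R{\|\alpha\|}\Big)\|\Delta\|^2 .$$

For $R=0$ this also holds at $\alpha=0$. Apply it to each $i\in\mathcal I_t$, with $\alpha=\alpha_{i*}$ and

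$$\Delta=\mathbb 1_{E_i}\big(c_i^\top(\xi-\xi_*)^{(<t)}+\Lambda_t^{-2}b_i^\top\xi^{(t)}\big).$$

By (4) and (5), the terms of $J$ that are linear in $\xi^{(t)}$ sum to $-2\Lambda_t(\xi_*^{(t)},\xi^{(t)})$, up to $A\lambda\Lambda_t\|\xi^{(t)}\|$. Complete the square with $\Lambda_t\|\xi^{(t)}\|^2$. Level $t$ of $J$ then equals a constant independent of $\xi$, plus $\Lambda_t\varepsilon_t^2$, plus an error of at most

$$A\Lambda_t^3(\varepsilon_{<t}+\varepsilon_{<t}^2)+A\Lambda_t^{-1}(1+\varepsilon_t^2).$$

The first term is at most $1+2A^2\Lambda_t^6\varepsilon_{<t}^2$. Since $\Lambda_s\ge\Lambda_t^7$ for $1\le s<t$, summing over levels gives

$$J(\xi)-J_*\ge\frac12\sum_{t\ge1}\Lambda_t\varepsilon_t^2-O(K')-\Lambda_1^7\varepsilon_0^2 .$$

By (12), $\Lambda_1^7\varepsilon_0^2\le1$, and therefore

$$\|\xi-\xi_*\|^2=O(K'/\Lambda). \tag{13}$$

### A.6 Proof of Theorem 1

On a passive or template cell with no training input, Lemma 6 lets us drop $e^\top v$ from (10). For a passive cell this gives

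$$f(x)=\frac{1-\langle\chi_g(\xi^{(0)})^2\rangle_-}{2\eta^{1/4}}+\langle\chi_g\xi^{(0)}\theta\rangle_--\frac{\eta^{1/4}}2\langle\chi_g\theta^2\rangle_-+O(\kappa_0).$$

By (5) and (12), the first term is $O(\eta^{1/4}\sqrt{J_*+4})$. The third is $O(A\eta^{1/4})$. By (13), the second is $\langle\chi_g\theta_*\rangle_-+O(A/\sqrt\Lambda)$.

Now (5) and Lemma 5(2) give $|f(x)-P(x)|\le2N^{-3}$. Multiplying by $\rho\le N$ proves (a).

For a template cell, (10) and (13) give $f(x)=B-\|\alpha_*(x)\|^2+O(A/\sqrt\Lambda)$. Then (5) and Lemma 5(3) prove (b).

Every point of a control cell has the same representation as some training input, so Lemma 6 proves the first part of (c). Finally, $|f|\le H^2(\langle|v|^2\rangle_++\langle|v|^2\rangle_-)$. By (9), this has a moderate bound that does not depend on $Q$ or $m$. ∎

## B Proofs for Section 4

In B.1–B.3, constants may depend on $p,k,B_0,\delta,\epsilon$, but not on $d$ or the target.

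### B.1 An idealized learner

Let $Z\sim\mathsf N(0,I_k)$ and $Y=F(Z)+\text{noise}$. For a subspace $V$, write $Z=(Z_V,Z_\perp)$.

**Lemma 8.** *There is $k_0=k_0(p,k)$ with the following property. If $F$ is not a function of $Z_V$, then there are $a\le k_0$ and a polynomial $\mu$ of degree at most $k_0$ such that*

$$\mathbb E\big[Y^a\mu(Z_V)(|Z_\perp|^2-\dim V^\perp)\big]\ne0 .$$

*Proof.* By the binomial theorem, these expectations are related to those with $F^a$ in place of $Y^a$ by a unit triangular system. This holds whatever the noise moments are, so we may take $Y=F$. After a rotation, $V$ is one of finitely many coordinate subspaces.

For monomials $\mu$, the expectations are polynomials in the coefficients of $F$. By Hilbert's basis theorem, there is $k_0$ such that if those with $a,\deg\mu\le k_0$ vanish, then all of them vanish.

Suppose that all vanish. For each $a$, the polynomial $\mathbb E[F^a(|Z_\perp|^2-\dim V^\perp)\mid Z_V]$ is orthogonal to every polynomial, so it is identically zero. Fix $z_V$ such that $F_0=F(z_V,\cdot)$ is not constant. For every even $a$,

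$$\frac{\mathbb E[F_0^a|Z_\perp|^2]}{\mathbb E[F_0^a]}=\dim V^\perp .$$

But $F_0$ is unbounded. As $a\to\infty$, the Gaussian measure reweighted by $F_0^a$ therefore gives vanishing mass to every ball. The left side tends to infinity, which is a contradiction. ∎

Put $k_1=\max(k_0,2p)$, $\delta'=\delta/(20k_1)$ and $j_0=\lceil1/\delta'\rceil+1$.

The idealized learner keeps a list $\mathcal V$ of vectors, initially empty, and runs $k$ phases. In each phase it considers every $a\le k_0$ and every monomial $\mu$ of degree at most $k_0$ in $(v^\top Z)_{v\in\mathcal V}$, using the list from the start of the phase. For each pair it draws a fresh $g\sim\mathsf N(0,I_k)$ and appends

$$\Sigma^{j_0}g,\qquad\text{where }\Sigma=\mathbb E[Y^a\mu\,(ZZ^\top-I)].$$

It ends with population ridge regression, with parameter $\varsigma$, on all monomials of degree at most $p$ in the final list.

Suppose $F$ is not yet a function of $Z_V$, where $V=\mathrm{span}\,\mathcal V$. By Lemma 8, some $\Sigma$ has range not contained in $V$. Since $\Sigma$ is symmetric, $\Sigma^{j_0}g\notin V$ almost surely. So after $k$ phases, $F$ lies in the span of the regression features almost surely.

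Let $\mathrm{err}_\varsigma$ be the squared Gaussian $L_2$ error of the ridge predictor. It is at most $\mathbb EF^2$, and almost surely decreases to $0$ as $\varsigma\downarrow0$. It is continuous in $F$ and in the first $k_0$ noise moments, so its expectation is too. Dini's theorem gives

$$\mathbb E_g[\mathrm{err}_\varsigma]\to0\quad\text{as }\varsigma\downarrow0, \tag{14}$$

uniformly over bounded sets of polynomials and noise moments.

### B.2 Implementation by a circuit

Let $\varphi=(1,z)$, $n_1=d^{1+\delta/2}$ and $\Delta=d^{-\delta'/2}$. Each data gate receives a fresh batch of size $n_1(1+O(d^{-1/3}))$.

**Lemma 9.** *Let $a,b\le k_1$, and let $v$ be independent of the batches used, with $|v|=O(1)$. Using $O(1)$ data gates, a circuit can compute $\zeta\mapsto\widehat M\zeta$, where $\widehat M$ does not depend on $\zeta$. With probability $1-o(1)$, these gates are regular and*

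$$\big\|\widehat M-\mathbb E[y^a(v^\top z)^b\varphi\varphi^\top]\big\|_{\rm op}\le\Delta .$$

*Proof.* Let $\tau=d^{-\delta'}$ and $t_1,t_2\in\{\tau,2\tau,\dots,(k_1+1)\tau\}$. For each pair, use a data gate with $B=1/t_1$ and $u^\top\tilde x=1-t_2v^\top z$. After linear rescaling and adding $\sqrt{t_1}\,\zeta$, it applies the matrix

$$\sqrt{t_1}\,I+\frac1{n_1}\sum_{i\in I}\big(\psi_i-\sqrt{t_1}\big)\varphi_i\varphi_i^\top,\qquad \psi=\frac{\sqrt{1-t_1y}}{1-t_2v^\top z}.$$

The event $\mathcal E=\{|y|,|v^\top z|\le(\log d)^{p+1}\}$ has probability $1-d^{-\omega(1)}$. When it holds for all examples, the gate is regular and $\psi_i=O(1)$.

Truncated to $\mathcal E$, the summands have operator norm $O(d)$ and second moment of norm $O(d)$, since $\mathbb E\varphi\varphi^\top=I$. The matrix Bernstein inequality bounds the deviation of their average by $O(\sqrt{d\log d/n_1})$ with probability $1-o(1)$. So the displayed matrix is within $O(d^{-\delta/5})$ of $\mathbb E[\mathbb 1_{\mathcal E}\psi\varphi\varphi^\top]$.

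Take the $a$-th finite difference in $t_1$ and the $b$-th in $t_2$, and divide by $\tau^{a+b}$. On $\mathcal E$, this turns $\psi$ into

$$c_{a,b}\,y^a(v^\top z)^b+O(\tau\,\mathrm{polylog}\,d).$$

Here $c_{a,b}\ne0$, because no Taylor coefficient of $\sqrt{1-t}$ or $1/(1-t)$ vanishes. Removing the truncation costs $d^{-\omega(1)}$ by Hölder's inequality. The total error is

$$O(\tau^{-2k_1}d^{-\delta/5}+\tau\,\mathrm{polylog}\,d)=o(\Delta).\qquad∎$$

By polarization, $(v^\top z)^b$ can be replaced by any monomial $\mu$ of degree at most $k_1$ in previously computed linear forms. Subtracting the top-left entry of $\widehat M$, times the identity, from its lower-right block lets the circuit apply an estimate of $\mathbb E[y^a\mu\,(zz^\top-I)]$. This takes $O(d)$ gates.

The circuit runs the idealized learner in $\mathbb R^d$, with a fresh estimate for each of the $j_0$ multiplications. Its starting vectors $g\sim\mathsf N(0,I_d)$ are drawn in advance and stored as constants. We couple them to the idealized ones through $U^\top g$.

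We claim that, with probability at least $1-\epsilon/4$, each computed vector is $Uv+O(\Delta)$, where $v$ is its idealized counterpart and $|v|=O(1)$. We argue by induction over the phases.

First suppose that the linear forms in $\mu$ are exact. Then

$$\mathbb E[y^a\mu\,(zz^\top-I)]=U\Sigma U^\top+O(1/d)$$

in operator norm, for three reasons:

- Bounded-order moments of $U^\top z$ are within $O(1/d)$ of the Gaussian ones.
- The off-diagonal block vanishes by symmetry.
- Given $U^\top z$, the second moment on the orthogonal complement is $\frac{d-|U^\top z|^2}{d-k}$ times the identity.

By Hölder's inequality, errors of $O(\Delta)$ in the linear forms change this matrix by $O(\Delta)$. So the circuit applies matrices $U\Sigma U^\top+E_l$ with $\|E_l\|_{\rm op}=O(\Delta)$, all independent of the new vector $g$.

Expand their product. Each mixed term has rank at most $k$ and norm $O(\Delta)$. The term $E_{j_0}\cdots E_1$ has Frobenius norm $O(\sqrt d\,\Delta^{j_0})=O(\Delta)$. The product is therefore within $O(\Delta)$ of $U\Sigma^{j_0}U^\top$ in Frobenius norm. Markov's inequality over $g$ completes the induction, since only constantly many vectors are computed.

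Finally, Lemma 9 estimates the Gram matrix and the label correlations of the ridge problem to within $O(\Delta)$. This system has constant dimension, and its determinant is bounded below because $\varsigma>0$ is fixed. Cramer's rule solves it with $O(1)$ regular gates.

The hypothesis is a sum of $O(1)$ products of at most $p$ linear forms. It is thus a branching program with $O(d)$ edges and constant length. Altogether, the circuit has size $O(d)$ and constant depth, and

$$\|P-F(U^\top z)\|_{L_2}^2=\mathrm{err}_\varsigma+o(1). \tag{15}$$

### B.3 Proof of Theorem 2

Apply Theorem 1 to this circuit with $N=d^3$. Its Gaussian constants exceed $N$ with probability $o(1)$, in which case we replace them by zero. Use $Q$ slabs of equal width in the first coordinate, where $Q$ is a large power of $d$. Each slab has mass $O(\sqrt d/Q)$.

Assign types to cells independently. Each control type has probability $(\log d)^2/n$, each data gate's type has probability $n_1/n$, and all other cells are passive. A cell is non-passive with probability $O(d^{-\delta/2})$.

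With probability $1-o(1)$, no two examples share a cell. We may therefore couple the types of the examples with i.i.d. types that are independent of the data. With probability $1-o(1)$, we then also have the following:

- Every control type occurs.
- The batches have the sizes required in B.2.
- The labels satisfy $\max_i|y_i|\le\mathrm{polylog}\,d$.
- The supply means satisfy $\bar y_\pm=\mathbb Ey+o(1)$, so $\rho\in[\frac12,B_0+1]$.

Condition on the types and the supply examples. The batches remain i.i.d., with link $F/\rho$ and with noise divided by $\rho$. These links and noise moments lie in fixed bounded sets.

By (14) and Markov's inequality, we can fix $\varsigma$ so that $\rho^2\,\mathrm{err}_\varsigma\le\epsilon/2$ with probability at least $1-\epsilon/4$. We now bound the squared error on three regions.

1. *Empty passive cells.* By (15) and Theorem 1(a), they contribute at most $\epsilon/2+o(1)$.
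2. *Other empty cells.* By Markov's inequality, their mass is at most $d^{-\delta/3}$ with probability $1-o(1)$. By Theorem 1(b,c), $|f_W-f_\star|$ is bounded there by a function of $L_4$ norm $O(d^{\delta'})$. By Cauchy–Schwarz, they contribute $O(d^{2\delta'-\delta/6})=o(1)$.
3. *Occupied cells.* Their mass is $O(n\sqrt d/Q)$, and $|f_W|$ has a polynomial bound independent of $Q$. For large enough $Q$, they contribute $o(1)$.

The total failure probability is at most $\epsilon/2+o(1)$. ∎

### B.4 Proof of Theorem 3

Take each point of the cube as a cell. Two examples coincide with probability at most $\epsilon/20$, so we may again treat their types as i.i.d. and independent of the data.

**Extracting examples.** We extract $n_0'=n_0+O(\epsilon^{-2})$ examples. For each one, use a group of $O(\log(n_0'/\epsilon))$ data gates. Each gate has type probability $1/n$, inputs $u=\zeta=(1,0,\dots,0)$, and constant $B=4+2/\epsilon$.

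If $\rho\ge\epsilon/2$, such a gate returns

$$(S_0,S)=\sum_{i\in I}t_i\,(1,x_i),\qquad t_i=\sqrt{B-y_i/\rho}-1\ge1 .$$

The batch is nonempty exactly when $S_0>\frac12$. Moreover,

$$S_0^2-|S|^2=\sum_{i<j}t_it_j|x_i-x_j|^2,$$

which is $0$ if $|I|\le1$ and at least $4/d$ otherwise. So $O(d)$ regular gates test whether the batch is a singleton.

In constant depth, the circuit selects the first singleton of each group. It recovers

$$x=S/S_0,\qquad y/\rho=B-(S_0+1)^2,\qquad y=\mathbb 1\{y/\rho>\tfrac12\},$$

where the last identity uses $\rho\le1$.

Reveal the batches one at a time. While at most $n/2$ examples have been used, the next batch is a singleton with probability at least an absolute constant. So every group contains a singleton, except with probability a small multiple of $\epsilon$. The selection depends only on the types, so the extracted examples are i.i.d.

**Running the learner.** Except with similarly small probability, some extracted label is $1$. The circuit then computes $1/\rho=\sum_i(y_i/\rho)\big/\sum_iy_i$.

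It simulates the learner on the first $n_0$ extracted examples, using sign gates. A literal equals $(1\pm\sqrt d\,x_j)/2$, which takes two parallel edges. One further edge of weight $1/\rho$ makes the output $P/\rho$. The circuit has size

$$T'=O\big(T+n_0'd\log(n_0'/\epsilon)\big).$$

**The error.** Give each control type an expected count of $C\epsilon^{-2}\log(T'/\epsilon)$. By Chernoff bounds, all control types occur and $\bar y_\pm\ge\epsilon/2$, except with probability $\epsilon/10$.

Take $n=C'T'\epsilon^{-6}\log(T'/\epsilon)$ with $C'$ large. By Markov's inequality, the non-passive cells have mass at most $c\epsilon^3$ for a small constant $c$, except with probability $\epsilon/10$.

Apply Theorem 1 with $N=n$. On empty passive cells, $|f_W-P|\le1/n$. On non-passive cells, $|f_W|=O(1/\epsilon)$. At training inputs, which have total mass at most $\epsilon/(10n)$, we have $|f_W|\le2$. Summing gives $\|f_W-P\|_{L_2}^2\le\epsilon$.

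For uniform inputs and constant depth, define the cells instead by the first $\min(d,C''\log n)$ coordinates. Then $Q$ is polynomial. If the cells are not single points, the occupied ones are handled as in B.3. ∎

## C Proof of Proposition 4

At a stationary point of the linearized model, $W$ is a linear combination of the $n$ training feature vectors.

At a stationary point of the unswitched model, $4\lambda\|w_r\|^2w_r$ lies in the span of the $h(x_i)$, and hence so does $w_r$. Its predictor is therefore a linear combination of the functions $(h(x_i)^\top h(x))(h(x_j)^\top h(x))$ with $i\le j$.

In both cases, $\hat f$ lies in a space of dimension at most $M$ that is independent of the target. Intersect this space with $L_2$, add the constants, and let $(e_l)$ be an orthonormal basis of the result.

By rotational invariance and irreducibility, $\mathbb E[f_\beta\otimes f_\beta]$ is $1/N_p$ times the projection onto the degree-$p$ harmonics. Hence

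$$\mathbb E\|\hat f-f_\star\|_{L_2}^2\ge1-\sum_l\mathbb E\langle f_\beta,e_l\rangle^2\ge1-\frac{M+1}{N_p}.$$

For parities, write the target as $(1-\chi)/2$ and apply the same calculation to the $2^d-1$ orthonormal nonconstant characters $\chi$. ∎
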